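# LOG-LOG-BIT DISTRIBUTED LEARNING: THE BIT LENGTH OF HARMONIC MODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed learning in which each agent sends one uniformly quantized $m$-bit scalar per round, and its neighbors expand that scalar along a sinusoidal carrier $(\sin\omega_1t,\dots,\sin\omega_dt)$. This scheme, Harmonic Modulation, was proposed with consecutive harmonics and $\mathcal O(\log d)$ bits. We ask how many bits it needs when the frequencies may be chosen. We measure a channel by its lag, the worst-case error with which it follows a vector moving at unit speed. Unquantized scalars give lag of order $d$. To keep this order, consecutive harmonics need $\frac12\log_2d+\mathcal O(1)$ bits, whereas the best frequencies need $\Theta(\log\log d)$ bits. The upper bound only detunes the original frequencies at random. The lower bound holds for all real frequencies and all encoders, although one bit suffices for a non-harmonic carrier. More generally, the optimal harmonic lag is $\Theta\big(d(1+m^{-1}\log\log d)\big)$ for every $m\ge\log\log\log d$, and this upper bound holds for every $m\ge1$. For smooth strongly convex learning over a graph, we obtain accuracy $\varepsilon$ in $\mathcal O(d\log(1/\varepsilon))$ rounds of $2\log_2\log d+\mathcal O(1)$ bits.

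## 1 INTRODUCTION

In distributed learning, $n$ agents with private losses $f_i:\mathbb R^d\to\mathbb R$ cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

When $d$ is large, the size of a message is often the binding constraint. An extreme remedy is to send one scalar per round, attached to a direction that all agents know in advance.

The paper *Log-Bit Distributed Learning with Harmonic Modulation* (Anonymous, 2026) makes this remedy fully digital. Its directions are

$$\psi_{\rm HarMo}(t)=\Big[\sin\frac{k\pi t}{d+1}\Big]_{k=1}^d,$$

and each scalar passes through a uniform $m$-bit quantizer. Its main theorem states that $m=\mathcal O(\log d)$ suffices for an $\mathcal O(1/t)$ rate. The frequencies enter that analysis only through boundedness and persistent excitation, which many other choices share. It is therefore natural to ask whether the logarithm belongs to scalar communication, to sinusoids, or to these particular sinusoids.

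We show that the three settings have three different answers. In Table 1, the lag is the worst-case tracking error of Definition 2.1. Its best possible order is $d$, even without quantization.

Table 1: Bit length and lag for the three classes of carriers.

| Carrier | Bits needed for lag $\mathcal O(d)$ | Lag with one bit |
|---|---|---|
| $\psi_{\rm HarMo}$ | $\frac12\log_2d+\mathcal O(1)$ | $\Theta(d^{3/2})$ |
| **Best harmonic carrier** | $\Theta(\log\log d)$ | $d(\log\log d)^{1+o(1)}$ |
| Best unrestricted carrier | $1$ | $\Theta(d)$ |

Our contributions are the following:

- We show that moving each frequency of $\psi_{\rm HarMo}$ by less than $\pi/(2d)$ lowers the required bit length from $\frac12\log_2d$ to $2\log_2\log d+\mathcal O(1)$. The encoder and decoder keep their form. With noise shaping, we obtain lag $\mathcal O(d(1+m^{-1}\log\log d))$ for every $m$.
- We prove a lower bound for all real frequencies and all encoders. It matches the upper bound for $m\ge\log\log\log d$. In particular, no fixed bit length makes harmonic modulation order-optimal in every dimension.
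- We turn any channel of lag $R$ into a primal–dual method that reaches accuracy $\varepsilon$ in $\mathcal O(R\log(1/\varepsilon))$ rounds, for heterogeneous local losses.

We know of no earlier sublogarithmic bit length at optimal speed for this channel, and of no earlier lower bound valid for all frequencies.

## 2 PROBLEM DEFINITION

### 2.1 DISTRIBUTED LEARNING ON GRAPHS

The agents are the vertices of a weighted graph $\mathcal G$ with Laplacian $L$. Agent $i$ holds a model $x_i$. Its neighbors see only a public copy $\sigma_i$, which is updated from the messages of agent $i$. The task of the channel is to keep $\sigma_i$ close to $x_i$ while $x_i$ moves.

### 2.2 QUANTIZED COMMUNICATION

Let $M=2^m$. For a step $\Delta>0$, the uniform alphabet is

$$\mathcal A=\Big\{\pm\tfrac12\Delta,\ \pm\tfrac32\Delta,\ \dots,\ \pm\tfrac{M-1}2\Delta\Big\},$$

and $q:\mathbb R\to\mathcal A$ rounds to a nearest element. A *carrier* is a fixed sequence $\psi(0),\psi(1),\dots$ in $\mathbb R^d$. In round $t$ the sender transmits $a_t\in\mathcal A$, and the public copy moves by $a_t\psi(t)$. If the model moves by $w_t$, the error $\theta=x-\sigma$ obeys

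$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-a_t\psi(t)+w_t,\qquad\|w_t\|\le1.\tag{2}$$

An *encoder* is any deterministic rule that selects $a_t$ from $\theta_0,\dots,\theta_t$. Up to scaling, Anonymous (2026) uses the *plain encoder*

$$a_t=q\big(\kappa_0\,\psi(t)^\top\theta_t\big).\tag{3}$$

**Definition 2.1.** The *lag* of a channel, consisting of a carrier, an alphabet and an encoder, is the supremum of $\|\theta_t\|$ over all $t$ and all sequences $w$ allowed in (2). Its infimum over $\Delta$ and over all encoders is $\mathrm{Lag}(\psi,m)$.

A model can move orthogonally to $\psi(0),\dots,\psi(d-2)$. Hence every channel has lag at least $d-1$, whatever its alphabet.

### 2.3 RELATED WORK

**Scalar and Quantized Communication.** Wang et al. (2024) introduced scalar compression along persistently exciting directions for network linear equations. Ren et al. (2024) obtained linear rates for primal–dual optimization, and Rostami & Kia (2026) used shared random directions. These scalar schemes transmit real numbers. Quantizers with a shrinking range give exact convergence with finitely many bits per coordinate (Li et al., 2011; Kajiyama et al., 2021). Anonymous (2026) combined the two ideas and is the closest work to ours.

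**Frame Quantization.** Building on Kashin (1977), Lyubarskii & Vershynin (2010) showed that an uncertainty principle lets repeated clipping reduce the dynamic range of frame coefficients. Our upper bounds use their mechanism. The additional point is that the plain encoder carries it out in closed loop, losing only a constant factor. For small $m$ we also use the noise-shaping filters of Güntürk (2003).

**Obstructions from Harmonic Analysis.** Large sets of frequencies contain additive cubes, which support concentrated functions. This idea is classical in the theory of thin sets (Hare, 1988). It also underlies Bourgain's lower bound for Walsh subsystems (Guédon et al., 2008, Appendix). Here it shows that the quantizer must have a large *range*. That alone does not bound $m$, since an encoder could send large symbols that nearly cancel. Our main step is to show that the *step* must also be small. It is a finite, quantitative relative of Szegő's principle that finitely valued sequences with a spectral gap are predictable (see Borichev et al., 2017).

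## 3 DETUNED HARMONIC MODULATION

### 3.1 HARMONIC CARRIERS

**Harmonic Carrier.** For $\omega\in\mathbb R^d$, let $\psi_\omega(t)=[\sin\omega_kt]_{k=1}^d$. Since $\psi_\omega(0)=0$, its lag is at least $d$.

**Detuned Carrier.** Let $N=2d+1$, and choose $n_k\in\{2k-1,2k\}$ uniformly and independently for $1\le k\le d$. For an integer $\lambda\ge1$, define

$$\psi^{(\lambda)}(t)=\Big[\sin\frac{\pi n_kt}{\lambda N}\Big]_{k=1}^d.\tag{4}$$

For $\lambda=1$, each frequency is within $\pi/N$ of the corresponding frequency of $\psi_{\rm HarMo}$. The choice consists of $d$ bits, drawn once and independently of the data.

### 3.2 A STRENGTHENED EXCITATION CONDITION

Persistent excitation says that a sweep of the carrier sees all the energy of a vector. It allows that energy to arrive in a single round, which saturates the quantizer. Detuning prevents this.

From now on, $d$ exceeds a sufficiently large absolute constant. Let $\Phi$ be the $d\times N$ matrix with columns $\phi_t=\sqrt{2/N}\,\psi^{(1)}(t)$, $0\le t<N$. Let $\Phi_S$ consist of the columns indexed by $S$, and let $\Gamma$ be the strictly lower triangular part of $\Phi^\top\Phi$.

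**Lemma 3.1.** *There are absolute constants $B,C_0\ge1$ such that, with $K=C_0\log^2d$:*

1. *$\Phi\Phi^\top=I_d$.*
2. *$\|\Gamma\|\le B$.*
3. *With probability at least $0.99$, $\|\Phi_S\|^2\le\frac34$ for all $S$ with $|S|\le N/K^2$.*

The first property is persistent excitation. The second controls the feedback between rounds of one sweep, and the third spreads energy over time. The proof is in Appendix B.

## 4 LOG-LOG-BIT LEARNING WITH HARMONIC MODULATION

### 4.1 THE BIT LENGTH

We begin with the original carrier.

**Theorem 4.1.** *For every $m\ge1$,*
$$\mathrm{Lag}(\psi_{\rm HarMo},m)=\Theta\big(d+d^{3/2}2^{-m}\big).$$

The logarithm is thus necessary for consecutive harmonics, with coefficient $\frac12$. The proof is in Appendix C.

**Theorem 4.2.** *On the event of Lemma 3.1, the following hold.*

*(a) If $2^m\ge256K$, the plain encoder (3) on $\psi^{(1)}$, with suitable $\kappa_0$ and $\Delta$, has lag at most $Cd$. This requires only $m=2\log_2\log d+\mathcal O(1)$.*

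*(b) For every $m\ge1$ there is an integer $\lambda$ such that*
$$\mathrm{Lag}(\psi^{(\lambda)},m)\le Cd\Big(1+\frac{\log\log d}{m}\Big).$$

Once the frequencies are drawn, these guarantees hold for all trajectories and all times. The proof is in Appendix D.

**Theorem 4.3.** *For every $\omega\in\mathbb R^d$ and every $m\ge1$,*
$$\mathrm{Lag}(\psi_\omega,m)\ge cd\Big(1+\frac{\log\log d}{m+\log\log\log d}\Big).$$

Theorems 4.2 and 4.3 show that $\Theta(\log\log d)$ bits are necessary and sufficient for a harmonic carrier to have lag $\mathcal O(d)$. The proof of Theorem 4.3 is in Appendix E. The obstruction is specific to the carrier, as the following consequence of Kashin's theorem shows (Appendix F).

**Proposition 4.4.** *Some carrier $\psi$ satisfies $\mathrm{Lag}(\psi,1)\le Cd$.*

### 4.2 THE ALGORITHM

Algorithm 1 runs a discretization of the primal–dual flow of Kia et al. (2015) on the public copies. It uses the shrinking scale $g_t$ of the quantized methods cited above. The analysis of Anonymous (2026) takes $\nabla f_i(x^\star)=0$ for every $i$. The dual variables $v_i$ remove the need for this.

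---

**Algorithm 1** Primal–dual learning over a scalar $m$-bit channel

1. **Input:** a channel, and parameters $\kappa,\eta,g_0,\gamma$. Write $g_t=g_0\gamma^t$.
2. **Initialize** $x_{i,0}=v_{i,0}=\sigma_{i,0}=0$.
3. **For** $t=0,1,\dots$, each agent $i$ does the following:
   - Give $\theta_{i,t}=(x_{i,t}-\sigma_{i,t})/g_t$ to its encoder, and broadcast the symbol $a_{i,t}$.
   - Set $x_{i,t+1}=x_{i,t}-\kappa\big[\sum_jL_{ij}\sigma_{j,t}+v_{i,t}+\eta\nabla f_i(x_{i,t})\big]$.
   - Set $v_{i,t+1}=v_{i,t}+\kappa\sum_jL_{ij}\sigma_{j,t}$.
   - Set $\sigma_{j,t+1}=\sigma_{j,t}+g_ta_{j,t}\psi(t)$ for $j=i$ and for each neighbor $j$.

---

### 4.3 CONVERGENCE RESULT

We keep the assumptions of Anonymous (2026).

**Assumption 4.1.** *$F$ is $\mu$-strongly convex, with minimizer $x^\star$.*

**Assumption 4.2.** *The map $\mathcal H(x)=[\nabla f_1(x_1);\dots;\nabla f_n(x_n)]$ is $L_{\mathcal H}$-Lipschitz.*

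**Assumption 4.3.** *$\mathcal G$ is fixed, undirected and connected.*

**Theorem 4.5.** *Under Assumptions 4.1–4.3, there are $\eta,c_1,c_2,C_2>0$, depending only on $\mu$, $L_{\mathcal H}$ and $\mathcal G$, with the following property. Let the channel have lag at most $R$, and let $D>0$ satisfy $D\ge\|x^\star\|+\|\mathcal H(\mathbf 1\otimes x^\star)\|$. Then Algorithm 1 with $\kappa=c_1/R$, $\gamma=1-c_2/R$ and $g_0=D/R$ satisfies*
$$\|x_{i,t}-x^\star\|\le C_2D\,(1-c_2/R)^t\qquad\text{for all }i,t.$$

With Theorem 4.2(a), relative accuracy $\varepsilon$ takes $\mathcal O(d\log(1/\varepsilon))$ rounds of $2\log_2\log d+\mathcal O(1)$ bits. With Theorem 4.2(b), it takes $\mathcal O(d\log\log d\,\log(1/\varepsilon))$ rounds of a single bit. The proof is in Appendix G.

## 5 CONCLUSIONS

The logarithmic bit length of Harmonic Modulation comes from its consecutive frequencies. Detuning reduces it to a double logarithm, and no choice of frequencies or encoder reduces its order further.

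The results have several limitations. For $m<\log\log\log d$, our two bounds differ by a factor of at most $\mathcal O(\log\log\log d)$. Theorem 4.3 concerns tracking with equally spaced levels. It is not a lower bound for nonuniform alphabets, or for all protocols that solve a static instance of (1). Finally, the results are asymptotic, and the constants are not optimized.

## A NOTATION

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\log$ for the natural logarithm. Except in Appendix G, $c$ and $C$ are positive absolute constants that may change between lines. The map $\mathrm{clip}_Y$ projects each coordinate onto $[-Y,Y]$. Thus $|q(y)-\mathrm{clip}_{M\Delta/2}(y)|\le\Delta/2$ for all real $y$. Auxiliary symbols are local to each proof.

For linear maps $D_t$ and an interval of integers $I$, summation by parts gives

$$\Big\|\sum_{t\in I}D_tv_t\Big\|\le\Big(\max_{t\in I}\|D_t\|+\sum_{t,t+1\in I}\|D_{t+1}-D_t\|\Big)\max_{\tau\in I}\Big\|\sum_{t\in I,\,t\le\tau}v_t\Big\|.\tag{A.1}$$

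## B PROOF OF LEMMA 3.1. —— EXCITATION OF THE DETUNED CARRIER

We use two published results.

**Bonami & Bruna (1999).** If $b$ is a bounded function on the circle, the matrix $(\hat b(t+s)\mathbf 1_{t>s})_{t,s\ge0}$ has norm at most $C\|b\|_\infty$ on $\ell^2$.

**Rudelson & Vershynin (2006, Lemma 3.5).** Let $x_1,\dots,x_d\in[-1,1]^N$ with $d\le N$, and let $\epsilon_k$ be independent uniform signs. For $2\le r\le N$,
$$\mathbb E\max_{|S|\le r}\Big\|\sum_k\epsilon_k(x_kx_k^\top)_{S\times S}\Big\|\le C\sqrt r\,\log^2N\,\Big\|\sum_kx_kx_k^\top\Big\|^{1/2}.$$

*Proof.* (1) The vectors $s_j=\sqrt{2/N}\,[\sin(\pi jt/N)]_{t=0}^{N-1}$, $1\le j\le2d$, are orthonormal. The rows of $\Phi$ are the $s_{n_k}$.

(2) Let $D(\tau)=\sum_k\cos(\pi n_k\tau/N)$. For $t>s$,
$$\Gamma_{ts}=\frac{D(t-s)}N-\frac{D(t+s)}N.$$
We bound the two resulting triangular matrices separately.

Let $O=\{k:n_k=2k-1\}$, and let $\Pi_{ts}=\frac1N\sum_{k\in O}e^{2\pi\mathrm ik(t-s)/N}$. The matrix $\Pi$ is an orthogonal projection. Put $\zeta(x)=(e^{-\mathrm i\pi x}-1)\mathbf 1_{[0,2]}(x)$. Since $\sum_{k=1}^d\cos(2\pi k\tau/N)=-\frac12$ for $0<\tau<N$,
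$$\mathbf 1_{t>s}\frac{D(t-s)}N=-\frac{\mathbf 1_{t>s}}{2N}+\mathrm{Re}\Big[\zeta\Big(\frac{t-s}N\Big)\Pi_{ts}\Big].$$
The first matrix on the right has norm at most $\frac12$. The function $\zeta$ is continuous, compactly supported and piecewise smooth, so $\zeta(x)=\int\hat\zeta(\xi)e^{\mathrm i\xi x}d\xi$ with $\hat\zeta\in L^1$. The matrix in brackets is therefore an integral of unitary conjugates of $\Pi$, and its norm is at most $\|\hat\zeta\|_1$.

For the term $D(t+s)/N$, fix a smooth compactly supported $\chi$ equal to $1$ on $[0,2]$. By Poisson summation,
$$\Big|\frac1N\sum_{\tau\in\mathbb Z}\chi(\tau/N)e^{\mathrm i\tau x}\Big|\le\frac{C}{(1+N\,\mathrm{dist}(x,2\pi\mathbb Z))^{2}}.$$
The points $\pm\pi n_k/N$ are $\pi/N$-separated modulo $2\pi$. Summing over them shows that the function with Fourier coefficients $\chi(\tau/N)D(\tau)/N$ is bounded by $C$. The Bonami–Bruna theorem now bounds this term.

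(3) Let $\epsilon_k=1$ if $n_k=2k$, and $\epsilon_k=-1$ otherwise. Then
$$\Phi^\top\Phi=\frac12\sum_{j=1}^{2d}s_js_j^\top+\frac12\sum_k\epsilon_ks_{2k}s_{2k}^\top-\frac12\sum_k\epsilon_ks_{2k-1}s_{2k-1}^\top.$$
The first term has norm $\frac12$. Apply the Rudelson–Vershynin bound to each of the others, using the vectors $\sqrt{N/2}\,s_j$ and $r=\lfloor N/K^2\rfloor$. The largest norm of an $S\times S$ block of their sum has expectation at most $C\log^2N/K$. This is at most $1/400$ when $C_0$ is large. Markov's inequality completes the proof. $\square$

## C PROOF OF THEOREM 4.1. —— LAG OF CONSECUTIVE HARMONICS

*Proof.* In this proof $N=d+1$. The vectors $u_j=\sqrt{2/N}\,\psi_{\rm HarMo}(j)$, $1\le j\le d$, form an orthonormal basis. The carrier has period $2N$, is odd in $t$, and vanishes at multiples of $N$. Hence each sweep $[iN,(i+1)N)$ visits every $u_j$ exactly once, up to sign. A visit changes that coordinate by one of $\pm\frac12\delta,\dots,\pm\frac{M-1}2\delta$, where $\delta=\Delta\sqrt{N/2}$.

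Suppose the lag is finite. Taking $w_t=u_1$ for all $t$ forces $M\delta/2\ge N$. Taking $w=0$ gives $\|\theta_N\|\ge\delta\sqrt d/2\ge N\sqrt d/M$. The lag is also at least $d$, which proves the lower bound.

For the upper bound, use (3) with $\kappa_0=2/N$ and $\delta=4N/(M-1)$. A coordinate moves by at most $2N$ between visits, and $\delta/2+2N=M\delta/2$. By induction, every visit leaves a residual of size at most $\delta/2$. The error $\theta_t$ is the vector of these residuals plus orthogonal projections of at most $2N$ of the $w_s$. Thus $\|\theta_t\|\le\delta\sqrt d/2+2N$. $\square$

## D PROOF OF THEOREM 4.2. —— LAG OF DETUNED HARMONICS

We have $\psi^{(\lambda)}(t+\lambda N)=\mathrm{diag}((-1)^{n_k})\,\psi^{(\lambda)}(t)$. All sweeps of length $\lambda N$ therefore agree up to an isometry. It suffices to analyze the first sweep from a general initial error $\theta$. Write $z=\Phi^\top\theta$, so that $\|z\|=\|\theta\|$.

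### D.1 THE PLAIN ENCODER

*Proof of (a).* Take $\Delta=1$, $\kappa=1/(32B)$ and $\kappa_0=2\kappa/N$. We show that a sweep preserves the ball of radius $\rho=80N/\kappa$.

Let $y_t=\phi_t^\top\theta_t$, $b_t=\sqrt{N/2}\,a_t$ and $Y=M\sqrt{N/8}/\kappa$. By (2) and (3),
$$b=\kappa\,\mathrm{clip}_Y(y)+\nu,\qquad y=z-\Gamma b+p,$$
where $\|\nu\|\le N$ and $p_t=\sum_{s<t}\phi_t^\top w_s$. Each $w_s$ contributes a vector of norm at most $1$ to $p$, so $\|p\|\le N$.

Put $\bar z=\mathrm{clip}_Y(z)$. Clipping is nonexpansive, so $\|b-\kappa\bar z\|\le\kappa B\|b\|+2N$. Since $\|b\|\le\|b-\kappa\bar z\|+\kappa\|\theta\|$, we obtain
$$\|b-\kappa\bar z\|\le\frac\kappa{16}\|\theta\|+4N.\tag{D.1}$$

Let $\|\theta\|\le\rho$. The number of clipped entries of $z$ is at most $\rho^2/Y^2=51200N/M^2\le N/K^2$. By Lemma 3.1(3), the other entries carry at least a quarter of $\|z\|^2$. Hence $z^\top\bar z\ge\|\theta\|^2/4$. Also $z^\top\bar z\ge\|\bar z\|^2$, and so
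$$\|\theta-\kappa\Phi\bar z\|^2\le\|\theta\|^2-2\kappa z^\top\bar z+\kappa^2\|\bar z\|^2\le(1-\kappa/4)\|\theta\|^2.$$
Now $\theta_N=\theta-\Phi b+\sum_{s<N}w_s$. With (D.1), this gives
$$\|\theta_N\|\le(1-\kappa/8+\kappa/16)\rho+5N=\rho.$$
Within the sweep, $\|\theta_t\|\le\rho+\|b\|+N\le CN$. $\square$

### D.2 NOISE SHAPING

The next lemma is the construction of Güntürk (2003), with explicit constants.

**Lemma D.1.** *For every integer $r\ge1$ there is a real polynomial $H$ of degree at most $17r^2$ with the following properties: $H(0)=1$, its coefficients have absolute sum at most $5/2$, and $|H(e^{\mathrm i\omega})|\le2^{-r}$ for $|\omega|\le\pi/(108r)$.*

*Proof.* For $0\le j<r$, let $\nu_j=1+16j^2$ and $\alpha_j=\prod_{i\ne j}\nu_i/(\nu_i-\nu_j)$. Set $H(x)=1-\sum_j\alpha_jx^{\nu_j}$. Then $H(e^{\mathrm i\omega})$ is the error at $s=0$ when $s\mapsto e^{\mathrm i\omega s}$ is interpolated at the nodes $\nu_j$. The integral formula for divided differences gives
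$$|H(e^{\mathrm i\omega})|\le\frac{|\omega|^r}{r!}\prod_j\nu_j\le(17r|\omega|)^r\le2^{-r}.$$
Let $P=\prod_{i\ge1}(1+\frac1{16i^2})<1.11$, so that $\alpha_0\le P$. For $j\ge1$,
$$|\alpha_j|\le\frac P{16j^2}\prod_{1\le i<r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac P{16j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac P{8j^2}.$$
Therefore $\sum_j|\alpha_j|\le P(1+\pi^2/48)<3/2$. $\square$

*Proof of (b).* By (a), we may assume $M<256K$. Set
$$r=\Big\lceil\frac{4\log_2(10^5K)}m\Big\rceil,\quad p=\Big\lceil\frac m2\Big\rceil,\quad\lambda=108r,\quad T=\lambda N,\quad\Delta=\frac{136K\lambda}M.$$
Then $2^{rp}\ge2^{rm/4}2^{r/2}\ge10^5K\cdot r/2\ge\Delta$. We show that a sweep of length $T$ preserves the ball of radius $12T$.

Let $\|\theta\|\le12T$, and let $\bar z=\mathrm{clip}_Y(z)$ with $Y=12KT/\sqrt N$. The set $S$ of clipped entries has size at most $N/K^2$, so
$$\|\theta-\Phi\bar z\|=\|\Phi(z-\bar z)\|\le\|\Phi_S\|^2\|\theta\|\le9T.\tag{D.2}$$
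Put $y_{\lambda s}=\sqrt{2/N}\,\bar z_s$, and put $y_t=0$ when $\lambda\nmid t$. Then $\sum_{t<T}y_t\psi^{(\lambda)}(t)=\Phi\bar z$, and all partial sums have norm at most $12T$. Moreover, $|y_t|\le17K\lambda=M\Delta/8$.

Write $H(x)^p=\sum_{j=0}^Dh_jx^j$, where $D\le17r^2p$. We have $h_0=1$ and $\sum_{j\ge1}|h_j|\le(5/2)^p-1\le3M/4$. Starting from $u_t=0$ for $t<0$, the encoder computes
$$v_t=y_t-\sum_{j\ge1}h_ju_{t-j},\qquad a_t=q(v_t),\qquad u_t=v_t-a_t.$$
By induction, $|v_t|\le M\Delta/2$ and $|u_t|\le\Delta/2$.

Fix $\tau\le T$ and let $u'=u\mathbf 1_{[0,\tau)}$. The convolution $h*u'$ equals $y-a$ on $[0,\tau)$. It has at most $D$ further nonzero entries, each of size at most $M\Delta$. The frequencies $\omega_k=\pi n_k/T$ lie in $[0,\pi/\lambda]$, and Parseval's identity on $\mathbb Z_{2T}$ gives
$$\sum_k\Big|\sum_tu_t'e^{\mathrm i\omega_kt}\Big|^2\le2T\|u'\|^2\le T^2\Delta^2.$$
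By Lemma D.1, it follows that
$$\Big\|\sum_{t<\tau}(y_t-a_t)\psi^{(\lambda)}(t)\Big\|\le2^{-rp}T\Delta+DM\Delta\sqrt d\le2T.$$
The last step uses that $DM\Delta$ is bounded by a power of $\log d$.

Together with (D.2), this gives $\|\theta_T\|\le9T+2T+T=12T$. Within the sweep, $\|\theta_\tau\|\le27T$. Finally, $T\le Cd(1+m^{-1}\log\log d)$. $\square$

## E PROOF OF THEOREM 4.3. —— LOWER BOUND FOR ALL FREQUENCIES

We first show that few lattice sequences can be small at many separated frequencies. We use the following form of the inequality of Montgomery & Vaughan (1974). If $\xi_1,\dots,\xi_k$ are $\delta$-separated modulo $2\pi$, then
$$\sum_{t=0}^{J-1}\Big|\sum_jc_je^{\mathrm i\xi_jt}\Big|^2\ge\Big(J-\frac{2\pi}\delta\Big)\sum_j|c_j|^2\qquad\text{for all }c\in\mathbb C^k.\tag{E.1}$$

**Lemma E.1.** *Let $\xi_1,\dots,\xi_k$ be $\delta$-separated modulo $2\pi$, let $1\le\ell\le k/2$, and let $X>0$. Put $J=\lceil4\pi/\delta\rceil$ and $p=(1+\Delta^2)^{k/(2J)}$. The number of $b\in(\mathbb Z+\frac12)^\ell$ satisfying*
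$$Q(b):=\|b\|^2+\frac{\Delta^2}k\sum_{j=1}^k\Big|\sum_tb_te^{\mathrm i\xi_jt}\Big|^2\le\ell X$$
*is at most $\exp\big(3\ell(X/p)^{1/3}\big)$.*

*Proof.* Let $Q_s$ be the Hermitian Toeplitz matrix of the form $Q$ on vectors $(b_0,\dots,b_{s-1})\in\mathbb C^s$. By Cramer's rule,
$$p_s:=\min\{Q(b):b\in\mathbb C^s,\ b_0=1\}=\frac{\det Q_s}{\det Q_{s-1}},\qquad\det Q_0=1.$$
Padding with zeros shows that $1+\Delta^2=p_1\ge p_2\ge\dots\ge1$.

Since $J-2\pi/\delta\ge2\pi/\delta\ge k$, (E.1) shows that $Q_J$ has $k$ eigenvalues at least $1+\Delta^2$. Its other eigenvalues equal $1$. Thus
$$(1+\Delta^2)^k\le\det Q_J=\prod_{s\le J}p_s\le(1+\Delta^2)^\ell p_\ell^J,$$
and so $p_\ell\ge p$.

Complete squares in $Q_\ell$, from the last variable to the first. By shift invariance, this gives
$$Q(b)=\sum_{t=0}^{\ell-1}p_{\ell-t}\,\big|b_t-c_t(b_0,\dots,b_{t-1})\big|^2$$
for some linear functions $c_t$. For $s>0$ and any complex $x$, comparison with an integral gives $\sum_{y\in\mathbb Z+1/2}e^{-s|y-x|^2}\le1+\sqrt{\pi/s}$. Sum over $b_{\ell-1}$, then over $b_{\ell-2}$, and so on. For any $\tau>0$, the required number is at most
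$$e^{\tau\ell X}\sum_be^{-\tau Q(b)}\le\exp\Big(\tau\ell X+\ell\sqrt{\pi/(\tau p)}\Big).$$
Take $\tau=X^{-2/3}p^{-1/3}$. $\square$

*Proof of Theorem 4.3.* Consider a channel on $\psi_\omega$ with finite lag $R=\rho d$. Since $\rho\ge1$, we may assume $\rho\le\log\log d$ and $m\le\log\log d$.

After changing signs of coordinates and reordering them, we may assume $0\le\omega_1<\dots<\omega_d\le\pi$. The frequencies are distinct because otherwise some direction is orthogonal to the whole carrier. For every allowed $w$ and every interval $I$, (2) gives
$$\Big\|\sum_{t\in I}a_t\psi_\omega(t)-\sum_{t\in I}w_t\Big\|\le2R.\tag{E.2}$$

**Step 1: Spacing.** We claim that
$$\omega_{j+2}-\omega_j\ge\delta:=\frac1{200R}\qquad\text{for all }j.\tag{E.3}$$
Suppose that $\beta=\omega_{j+2}-\omega_j<\delta$. Let $I$ consist of $\lceil20R\rceil$ consecutive integers starting at $\lceil\pi/(2\beta)\rceil$. On the convex hull of $I$ we have $\sin\beta t\ge0.99$, and
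$$\sin\omega_{j+1}t=\frac{\sin((\omega_{j+2}-\omega_{j+1})t)}{\sin\beta t}\sin\omega_jt+\frac{\sin((\omega_{j+1}-\omega_j)t)}{\sin\beta t}\sin\omega_{j+2}t.$$
Each coefficient has size at most $1.02$ and derivative of size at most $2.1\beta$. Its maximum size plus its variation on $I$ is therefore below $2$.

Take $w_t$ to be the coordinate vector $e_{j+1}$ for all $t$. By (E.2), the partial sums of $a_t\sin\omega_jt$ and of $a_t\sin\omega_{j+2}t$ have size at most $2R$. Then (A.1) gives $|\sum_{t\in I}a_t\sin\omega_{j+1}t|\le8R$. But (E.2) shows that this sum is at least $18R$. This contradiction proves (E.3).

**Step 2: Good windows.** Let $\beta_j=\omega_{2j}-\omega_{2j-1}>0$, and call the pair $j$ *close* if $\beta_j\le16/d$. Since $\sum_j\beta_j\le\pi$, at least $d/4$ pairs are close. Set
$$\eta=\frac1{70\rho m},\qquad\ell=\Big\lfloor\frac{\eta d}{16}\Big\rfloor\ge\frac{\eta d}{32}.$$
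Call the window $[s,s+\ell)$ *good* if $|\sin\beta_js|\ge2\eta$ for at least half of the close pairs. For those pairs, $|\sin\beta_jt|\ge\eta$ for all real $t\in[s,s+\ell]$.

The inequality $|\sin\beta_js|<2\eta$ implies $\mathrm{dist}(\beta_js,\pi\mathbb Z)<\pi\eta$. For a close pair, the integers $s\ge0$ with this property have upper density at most $2\eta+\beta_j/\pi\le3\eta$. By Markov's inequality, the starting points of bad windows have upper density at most $6\eta$.

Let $T=\ell\lceil4R/\ell\rceil$, so that $4R\le T\le5R$. Averaging over starting points gives an interval $I_0$ of length $T$, divided into consecutive windows of which at most a fraction $7\eta$ are bad.

**Step 3: Few symbol strings occur on a good window.** Fix a good window $I$, and select $k=\lceil d/8\rceil$ of the close pairs that make it good. For each of them,
$$e^{\mathrm i\omega_{2j-1}t}=(\mathrm i-\cot\beta_jt)\sin\omega_{2j-1}t+\frac{\sin\omega_{2j}t}{\sin\beta_jt}.$$
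These identities define linear maps $D_t:\mathbb R^d\to\mathbb C^k$ whose rows have disjoint supports. On $I$ they satisfy $\|D_t\|\le\sqrt2/\eta$. Their total variation is at most $\sqrt2\,\ell\cdot16/(d\eta^2)\le\sqrt2/\eta$.

By (E.2), the partial sums of $a_t\psi_\omega(t)$ within $I$ have norm at most $2R+\ell\le3R$. Hence (A.1) gives, for every allowed $w$,
$$\sum_{j\text{ selected}}\Big|\sum_{t\in I}a_te^{\mathrm i\omega_{2j-1}t}\Big|^2\le\frac{81R^2}{\eta^2}.$$
These frequencies are $\delta$-separated by (E.3). The string $b=(a_t/\Delta)_{t\in I}$ therefore satisfies the hypothesis of Lemma E.1, with
$$X=M^2+C\rho^2\eta^{-3},\qquad p\ge(1+\Delta^2)^{c/\rho}.$$
So at most $\exp(3\ell(X/p)^{1/3})$ strings can occur on a good window. At most $M^\ell$ can occur on a bad one.

**Step 4: The quantizer step is small.** Take $w_t=u$ for all $t$, where $\|u\|\le1$. By (E.2), the sum $\sum_{t\in I_0}a_t\psi_\omega(t)$ lies within $T/2$ of $Tu$. Comparing volumes shows that at least $2^d$ strings occur on $I_0$. By Step 3,
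$$d\log2\le3T(X/p)^{1/3}+7\eta Tm\log2.$$
The last term is at most $\frac12d\log2$, so $p\le(44\rho)^3X$. Since $\log X\le C(m+\log\rho)$, we conclude that
$$\log\Delta\le C\rho\,(m+\log\rho).\tag{E.4}$$

**Step 5: A cube of frequencies.** Let $T'=\lceil2R\rceil$, and let $P$ be an odd integer in $[T'\log d,\,T'\log d+2]$. Round each odd-indexed frequency to a nearest point $2\pi\nu/P$. By (E.3), the resulting residues are distinct. They form a set $S_0\subset\mathbb Z_P$ with $|S_0|\ge d/2\ge2P/\log^2d$.

Let $r=\lfloor\frac12\log_2\log d\rfloor$. We choose $h_1,\dots,h_r\in\mathbb Z_P$ and put $S_j=S_{j-1}\cap(S_{j-1}-h_j)$, so that the following hold:

- $|S_j|\ge2P(\log d)^{-2^{j+1}}$.
- Every sum $\sum_{i\le j}c_ih_i$ with integers $|c_i|\le2$, not all zero, has distance at least $\log^2d$ from $0$ in $\mathbb Z_P$.

At stage $j$, the second condition excludes at most $2\cdot5^{j-1}(2\log^2d+1)\le\log^4d$ values of $h_j$. The first condition at stage $j-1$, together with $2^j\le\sqrt{\log d}$, gives $|S_{j-1}|\ge2\log^4d$. Now
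$$\sum_{h\in\mathbb Z_P}|S_{j-1}\cap(S_{j-1}-h)|=|S_{j-1}|^2,$$
and the excluded values contribute at most half of this sum. Some permitted $h_j$ thus gives $|S_j|\ge|S_{j-1}|^2/(2P)$, which completes the induction.

Pick $\nu\in S_r$. The $2^r$ residues $\nu+\sum_{i\in E}h_i$, for $E\subset\{1,\dots,r\}$, are distinct elements of $S_0$.

**Step 6: The quantizer range is large.** Let $u$ be the unit vector equal to $2^{-r/2}$ on the corresponding $2^r$ coordinates. Put $f(t)=u^\top\psi_\omega(t)$ and $\xi_i=2\pi h_i/P$. For $0\le t<T'$,
$$|f(t)|\le\prod_{i=1}^r\sqrt{1+\cos\xi_it}+\frac{2^{r/2}\pi T'}P.$$
The last term accounts for the rounding, and is at most $\pi(\log d)^{-3/4}$. Since $\sqrt{1+y}\le1+y/2-y^2/12$ on $[-1,1]$,
$$\sqrt{1+\cos x}\le\frac{23}{24}+\frac12\cos x-\frac1{24}\cos2x.$$

Multiply these $r$ bounds and expand the product in exponentials. The constant term is $(23/24)^r$. The other coefficients have absolute sum at most $(3/2)^r\le\sqrt{\log d}$. By Step 5, each of their frequencies is at distance at least $2\pi\log^2d/P$ from $2\pi\mathbb Z$. The average of such an exponential over $0\le t<T'$ has modulus at most $P/(2T'\log^2d)\le1/\log d$. As $\frac12\log_2\frac{24}{23}>\frac1{40}$,
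$$\frac1{T'}\sum_{t<T'}|f(t)|\le\Big(\frac{23}{24}\Big)^r+(\log d)^{-1/2}+\pi(\log d)^{-3/4}\le(\log d)^{-1/40}.$$

Take $w_t=u$ for all $t$. Then $T'-\sum_{t<T'}a_tf(t)=u^\top\theta_{T'}\le T'/2$. Since $|a_t|\le M\Delta/2$,
$$M\Delta\ge(\log d)^{1/40}.\tag{E.5}$$

Combining (E.4) and (E.5) gives $\log\log d\le C\rho(m+\log\rho)$. The theorem follows from $1\le\rho\le\log\log d$. $\square$

## F PROOF OF PROPOSITION 4.4. —— ONE BIT FOR A NON-HARMONIC CARRIER

*Proof.* Kashin's theorem (1977) provides an orthogonal $d\times d$ matrix $U$ such that $\|\theta\|_1+\|U^\top\theta\|_1\ge c\sqrt d\,\|\theta\|$ for all $\theta$. In this proof $N=2d$ and $\Phi=[I_d,U]/\sqrt2$. Then $\Phi\Phi^\top=I_d$ and $\|\Gamma\|\le1$. For some absolute constant $A\ge1$, we also have $\|\Phi^\top\theta\|_1\ge(2/A)\sqrt N\,\|\theta\|$.

Let the carrier cycle through the columns $\phi_t$ of $\Phi$. Put $y_t=\phi_t^\top\theta_t$ and send $a_t=A\sqrt N\,\mathrm{sign}(y_t)$, with $\mathrm{sign}(0)=1$.

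Consider a sweep starting at $\theta$, and let $z=\Phi^\top\theta$. As in Appendix D.1, $\|y-z\|\le(A+1)N$. From $z_t\,\mathrm{sign}(y_t)\ge|z_t|-2|y_t-z_t|$, we get $z^\top a\ge2N\|\theta\|-2A(A+1)N^2$. Hence
$$\|\theta-\Phi a\|^2\le\|\theta\|^2-4N\|\theta\|+9A^2N^2.$$
If $\|\theta\|\ge9A^2N$, the right side is at most $(\|\theta\|-N)^2$, so the sweep ends with error at most $\|\theta\|$. In all cases the error grows by at most $(A+1)N$ during a sweep. The lag is therefore $\mathcal O(N)$. $\square$

## G PROOF OF THEOREM 4.5. —— CONVERGENCE OF ALGORITHM 1

*Proof.* Constants in this proof depend only on $\mu$, $L_{\mathcal H}$ and $\mathcal G$. Let $\mathcal L=L\otimes I_d$ and $x^*=\mathbf 1\otimes x^\star$, and put
$$\bar x=x-x^*,\qquad\bar v=v+\eta\mathcal H(x^*),\qquad\xi=(\bar x,\bar v).$$
The blocks of $\bar v$ sum to zero at all times. If $\sigma_t$ were equal to $x_t$, the update would be $\xi\mapsto\xi+\kappa\mathcal F(\xi)$, where
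$$\mathcal F(\xi)=\big(-\mathcal L\bar x-\bar v-\eta[\mathcal H(x)-\mathcal H(x^*)],\ \mathcal L\bar x\big).$$

Split $\bar x=\bar x^\parallel+\bar x^\perp$ into its consensus and disagreement parts, and let $\zeta=(\bar x^\perp,\bar v)$. For $\eta=0$, the field $\mathcal F$ acts on $\zeta$ by a matrix $A$ with blocks $\left(\begin{smallmatrix}-\lambda_j&-1\\\lambda_j&0\end{smallmatrix}\right)\otimes I_d$, where $\lambda_j>0$ are the nonzero eigenvalues of $L$. These blocks are Hurwitz. So $A^\top P+PA=-I$ has a positive definite solution $P$ whose eigenvalues do not depend on $d$.

Define $|\xi|^2=\|\bar x^\parallel\|^2+\zeta^\top P\zeta$, with inner product $\langle\cdot,\cdot\rangle$. Assumptions 4.1 and 4.2 give
$$2\langle\xi,\mathcal F(\xi)\rangle\le-2\eta\mu\|\bar x^\parallel\|^2-\|\zeta\|^2+C\eta\|\zeta\|\big(\|\bar x^\parallel\|+\|\zeta\|\big).$$
Fix $\eta$ so small that the right side is at most $-4\alpha|\xi|^2$ for some $\alpha>0$. Since $|\mathcal F(\xi)|\le C|\xi|$, all sufficiently small $\kappa$ satisfy $|\xi+\kappa\mathcal F(\xi)|\le(1-\alpha\kappa)|\xi|$.

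Write $\Theta_t=\max_i\|\theta_{i,t}\|$. Since $\sigma_t=x_t-g_t\theta_t$, the actual iterates satisfy
$$|\xi_{t+1}|\le(1-\alpha\kappa)|\xi_t|+C_1\kappa g_t\Theta_t,\qquad\|x_{t+1}-x_t\|\le C_1\kappa\big(|\xi_t|+g_t\Theta_t\big).\tag{G.1}$$
Choose $C_3\ge2C_1/\alpha$ such that $|\xi_0|\le C_3D$. Set $\gamma=1-\alpha\kappa/2$, and define
$$w_{i,t}=\theta_{i,t+1}-\theta_{i,t}+a_{i,t}\psi(t)=(\gamma^{-1}-1)\big(\theta_{i,t}-a_{i,t}\psi(t)\big)+\frac{x_{i,t+1}-x_{i,t}}{g_{t+1}}.$$

We prove by induction that $|\xi_t|\le C_3Rg_t$, and that $\|w_{i,s}\|\le1$ for all $i$ and all $s<t$. Both statements hold at $t=0$.

Suppose they hold at time $t$. Each $\theta_i$ has then followed (2), so $\Theta_t\le R$. Also $\|\theta_{i,t}-a_{i,t}\psi(t)\|\le R$, because $w=0$ is an allowed next input. The first inequality in (G.1) gives $|\xi_{t+1}|\le C_3Rg_{t+1}$. Provided $\gamma\ge\frac12$, the second gives
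$$\|w_{i,t}\|\le\kappa R\,\big(\alpha+2C_1(C_3+1)\big).$$
This is at most $1$ when $\kappa=c_1/R$ with $c_1$ sufficiently small, which closes the induction.

Hence $|\xi_t|\le C_3D\gamma^t$ for all $t$, and the theorem follows with $c_2=\alpha c_1/2$. $\square$
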